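# A Short Proof of Superlinear Convergence of a Smoothing SQP Method for Mathematical Programs with Nonlinear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan and Fan proposed a smoothing SQP method for mathematical programs with complementarity constraints (MPCC). We give a short, self-contained proof of their convergence theorem. Assume that the iterates are bounded, their accumulation points are lower-level nondegenerate, and one of these points is feasible. Assume also that the Hessian approximations are bounded and uniformly positive definite, and that the constraint gradients are independent at smoothing parameter zero. Then every accumulation point is S-stationary. Under second-order sufficiency, the Dennis–Moré condition and a smallness condition on the smoothing parameter, a single first-order expansion gives the unit step, the convergence of the whole sequence and the superlinear rate. The Hessian approximations need not converge, and the condition on the smoothing parameter is weaker than the original one. Two examples show that independence for positive smoothing parameters alone would not suffice.

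**AMS subject classifications:** 90C30, 90C33, 65K05

**Key words:** Complementarity constraints, aggregation function, SQP, second-order correction, S-stationary point, superlinear convergence.

## 1. Introduction

Mathematical programs with complementarity constraints (MPCC) arise when some variables of an optimization problem are determined by an equilibrium. This paper concerns the problem

$$\min\ f(x,y)\quad\text{s.t.}\quad 0\le F(x,y)\perp y\ge 0, \tag{1.1}$$

with $f:R^{n+m}\to R$ and $F:R^{n+m}\to R^m$.

The usual constraint qualifications fail for (1.1), see [17], and a common remedy is to smooth the complementarity condition. Birbil, Fang and Han [2] and Yin and Zhang [19] did so with the aggregation function. Duan and Fan [8] take one SQP step for each value of the smoothing parameter and add a second-order correction. Their main result is that the method converges globally to an S-stationary point, at a superlinear rate [8, Theorems 4.1 and 5.2]. Their proof, the only one known to us, also draws on four other papers. It takes the boundedness of the multipliers from [11], two limit arguments from [13], the convergence of the whole sequence from [16], and the rate from [9].

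For a fixed smooth program the ingredients are classical. Han [12] globalized SQP with the $\ell_1$ merit function, and Mayne and Polak [14] searched along a corrected arc. The acceptance of the unit step is treated in [4, Chapter 17], and for a modified line search in [1]. Dennis and Moré [7] and Boggs, Tolle and Wang [3] characterized superlinear convergence. Fernández, Izmailov and Solodov [10] obtained the primal rate of a convergent sequence from an error bound; see also Wu, Wang and Hu [18]. Our last step is their argument, combined with the contraction argument for full-step SQP found, for instance, in Nurkanović [15]. The shifted and scaled merit function of Lemma 4.1 is also a known device, see [5].

Our contribution is a shorter route to the theorem of [8], which imports no convergence result. It rests on two observations.

* Near nondegenerate points, the smoothing error and its first two derivatives are exponentially small. The method is therefore a slightly perturbed SQP method for one fixed smooth problem, and no analysis of a varying merit function is needed.
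* Let $d^k$ be the SQP direction, $s^k$ the corrected step, $B_k$ the Hessian approximation, and $L_k$ the Lagrangian with the current multiplier. Under the hypotheses of the local theorem,
$$\nabla L_k(z^k+ts^k)=-(1-t)B_kd^k+o(\|d^k\|),\qquad 0\le t\le 1.$$
Integrating over $t$ shows that the unit step is accepted. Setting $t=1$ gives the convergence of the whole sequence and its rate together. There is no need for separate second-order expansions of the objective and the constraints, or for a lemma on isolated accumulation points.

We use the hypotheses of [8], two of which are relaxed: $B_k$ need not converge, and $\mu_k=o(\|d^k\|)$ is weakened to $\mu_k\ln\|d^k\|\to0$. The rank assumption of [8] does not specify the range of the smoothing parameter. We take it to include zero, for the reasons given in Remark 3.1.

Section 2 collects definitions, and Section 3 states the algorithm. Sections 4 and 5 prove global and superlinear convergence. Section 6, which is not used in the proof, gives two examples on the rank assumption.

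We write $z=(x,y,w)\in R^{n+2m}$ and regard $f$ also as a function of $z$. The gradient of a mapping is its transposed Jacobian, and $\|\cdot\|$ is the Euclidean norm.

## 2. Preliminaries

This section recalls two definitions and a fact from linear algebra.

**Definition 2.1.** (S-stationary point) *A feasible point $(x,y)$ of (1.1) is S-stationary if there are $\eta,\pi\in R^m$ with*

$$\nabla f(x,y)-\nabla F(x,y)\eta-\begin{pmatrix}0\\ \pi\end{pmatrix}=0,$$

*where $\eta_i=0$ if $F_i(x,y)>0$, $\pi_i=0$ if $y_i>0$, and $\eta_i,\pi_i\ge0$ if $F_i(x,y)=y_i=0$.*

**Definition 2.2.** (Lower-level nondegeneracy) *A point $(x,y)$ is lower-level nondegenerate if $y_i\ne F_i(x,y)$ for all $i$.*

Only nondegenerate stationary points occur below. For these, Definition 2.1 agrees with the definition in [8].

**Lemma 2.1.** *If $A$ has full column rank and $W$ is positive definite on $\ker A^T$, then $\begin{pmatrix}W&A\\A^T&0\end{pmatrix}$ is nonsingular.*

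*Proof.* If $Wd+A\lambda=0$ and $A^Td=0$, then $d^TWd=0$. Hence $d=0$, and then $\lambda=0$. □

## 3. Reformulation of MPCC and the algorithm

We first describe the smoothed problem and then the method of [8]. For $\mu>0$ the aggregation function is

$$\begin{aligned}\phi(y_i,w_i,\mu)&=-\mu\ln\big[\exp(-y_i/\mu)+\exp(-w_i/\mu)\big]\\&=\min\{y_i,w_i\}-\mu\ln\big[1+\exp(-|y_i-w_i|/\mu)\big].\end{aligned}\tag{3.1}$$

It belongs to the class of smoothing functions in [6]. It is strictly decreasing in $\mu$, and its partial derivatives in $y_i$ and $w_i$ lie in $(0,1)$. Put $\phi(y_i,w_i,0)=\min\{y_i,w_i\}$. For $\mu\ge0$ consider

$$\min\ f(z)\quad\text{s.t.}\quad H(z,\mu):=\begin{pmatrix}F(x,y)-w\\ \big(\phi(y_i,w_i,\mu)\big)_{i=1}^m\end{pmatrix}=0. \tag{3.2}$$

For $\mu=0$ this problem is equivalent to (1.1). Its Lagrangian and merit function are

$$L(z,\lambda,\mu)=f(z)+\lambda^TH(z,\mu),\qquad \theta(z,c,\mu)=f(z)+c\|H(z,\mu)\|_1 .$$

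We set

$$h=H(\cdot,0),\qquad X=\{z:h(z)=0\},\qquad U=\{z:y_i\ne w_i\text{ for all }i\}.$$

**Assumption 3.1.** *The functions $f$ and $F$ are of class $C^2$.*

Thus $h$ is $C^2$ on the open set $U$.

**Assumption 3.2.** *The matrix $\nabla h(z)$ has full column rank for every $z\in X\cap U$.*

**Remark 3.1.** Assumption 3.2 of [8] requires $\nabla H(z,\mu)$ to have full column rank on $X$, with $\mu$ unspecified. The case $\mu=0$ is what is needed there to bound the multipliers and the correction [8, Lemmas 4.3 and 5.2]. Section 6 shows that both convergence statements fail without it, for matrices $B_k$ that satisfy the assumptions of [8].

**Algorithm 3.1** (Duan and Fan [8]).

**Step 0.** Choose $z^0\in X$, $\delta>0$, $c_{-1}>0$, $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\gamma\in[1,2)$, and a symmetric positive definite $B_0$. Choose a strictly decreasing sequence $\mu_k\to0$ such that $\mu_{k+1}/\mu_k^\gamma$ has a limit in $(0,1)$. Set $k=0$.

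**Step 1.** Put $\nu_k=\mu_k$. Minimize $\nabla f(z^k)^Td+\frac12d^TB_kd$ subject to the linearization of $H(\cdot,\nu_k)=0$ at $z^k$. The solution $d^k$ and its multiplier $\lambda^k$ satisfy

$$\nabla f(z^k)+B_kd^k+\nabla H(z^k,\nu_k)\lambda^k=0,\qquad H(z^k,\nu_k)+\nabla H(z^k,\nu_k)^Td^k=0. \tag{3.3}$$

**Step 2.** While $d^k=0$, replace $\nu_k$ by a number in $(\mu_{k+1},\nu_k)$ and solve (3.3) again. Then choose $\bar\nu_k\in(\mu_{k+1},\nu_k]$.

**Step 3.** If $c_{k-1}\ge\|\lambda^k\|_\infty+\delta$, put $c_k=c_{k-1}$. Otherwise put $c_k=\max\{\|\lambda^k\|_\infty+\delta,\ c_{k-1}+2\delta\}$.

**Step 4.** With $A_k=\nabla H(z^k,\bar\nu_k)$, compute the correction

$$e^k=-A_k(A_k^TA_k)^{-1}H(z^k+d^k,\bar\nu_k). \tag{3.4}$$

If $\|e^k\|>\|d^k\|$, reset $e^k=0$.

**Step 5.** Put $D_k=\nabla f(z^k)^Td^k-c_k\|H(z^k,\bar\nu_k)\|_1$. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

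$$\Gamma_k(t):=\theta(z^k+td^k+t^2e^k,c_k,\bar\nu_k)-\theta(z^k,c_k,\bar\nu_k)-\alpha tD_k\le0. \tag{3.5}$$

**Step 6.** Put $z^{k+1}=z^k+t_kd^k+t_k^2e^k$, choose a symmetric positive definite $B_{k+1}$, increase $k$ by one and return to Step 1.

In [8] the three numbers $\mu_k,\nu_k,\bar\nu_k$ share one symbol. The algorithm there takes $\bar\nu_k<\nu_k$, while its analysis treats the two as equal. We cover both cases. Since the results are asymptotic, the stopping tolerance is set to zero. The matrices in [8] come from the BFGS formula, but both there and here they enter the analysis only through the stated assumptions.

The conditions in Step 0 imply

$$\sum_k\mu_k<\infty,\qquad \mu_k^2=o(\mu_{k+1}). \tag{3.6}$$

## 4. Global convergence of the algorithm

We check that an iteration can be completed, estimate the smoothing error, and then prove that the accumulation points are S-stationary. Multiplying the first equation of (3.3) by $(d^k)^T$ and using the second gives

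$$D_k=-q_k+(\lambda^k)^TH(z^k,\nu_k)-c_k\|H(z^k,\bar\nu_k)\|_1,\qquad q_k:=(d^k)^TB_kd^k. \tag{4.1}$$

As in [8], Steps 1 and 4 presuppose that the smoothed constraint gradients are independent at the current iterate.

**Proposition 4.1.** *Let $\nabla H(z^k,\mu)$ have full column rank for $\mu>0$. Then (3.3) has a unique solution, and Step 2 solves it again at most once. Step 5 is finite if $\bar\nu_k$ is equal or sufficiently close to $\nu_k$.*

*Proof.* Lemma 2.1 gives the first claim. If $d^k=0$, then $H(z^k,\nu_k)=0$, which holds for at most one value of $\nu_k$. If $\bar\nu_k=\nu_k$, then $D_k\le-q_k<0$ by (4.1), and (3.3) gives $\Gamma_k(t)=(1-\alpha)tD_k+o(t)$ uniformly in $\|e^k\|\le\|d^k\|$. So some $t=\beta^j$ satisfies (3.5) strictly for all such $e^k$. By continuity it still does so for $\bar\nu_k$ near $\nu_k$. □

**Proposition 4.2.** *(a) $\|H(z,\mu)-h(z)\|_1\le m\mu$ for all $z$ and all $\mu>0$.*

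*(b) For each compact $V\subset U$ there is $\kappa>0$ such that $H(\cdot,\mu)-h$ and its first two derivatives are $O(\exp(-\kappa/\mu))$, uniformly on $V$, as $\mu\to0$.*

*Proof.* By (3.1), the error in each smoothed component is $g(|y_i-w_i|)$, where $g(r)=\mu\ln[1+\exp(-r/\mu)]$. Each of $g/\mu$, $|g'|$ and $\mu g''$ lies between $0$ and $\exp(-r/\mu)$. This gives (a), and also (b) with $2\kappa=\min\{|y_i-w_i|:z\in V,\ 1\le i\le m\}$. □

The following assumptions are in force for the rest of Sections 4 and 5, together with Assumptions 3.1 and 3.2.

**Assumption 4.1.** *The iterates $z^k$, $k=0,1,2,\dots$, form a bounded sequence.*

**Assumption 4.2.** *There are $b\ge a>0$ with $a\|d\|^2\le d^TB_kd\le b\|d\|^2$ for all $d$ and $k$.*

**Assumption 4.3.** *Every accumulation point of $\{z^k\}$ lies in $U$, and at least one lies in $X$.*

The last assumption follows from Assumption 4.3 of [8] and the feasibility hypothesis in [8, Theorem 4.1].

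**Lemma 4.1.** *There is a constant $c$ with $c_k=c$ for all large $k$. The sequences $\{\lambda^k\}$, $\{d^k\}$ and $\{e^k\}$ are bounded.*

*Proof.* Suppose that $c_k$ changes infinitely often, so that $c_k\uparrow\infty$. Put

$$\psi_k=\frac{f(z^k)-\inf_jf(z^j)}{c_k}+\|h(z^k)\|_1\ge0 .$$

By (4.1) and Proposition 4.2(a), $D_k\le2mc_k\mu_k$. Dividing $\Gamma_k(t_k)\le0$ by $c_k$, and using Proposition 4.2(a) and $c_{k+1}\ge c_k$, we obtain $\psi_{k+1}\le\psi_k+4m\mu_k$. Since some accumulation point lies in $X$, a subsequence of $\{\psi_k\}$ tends to zero. By (3.6), the whole sequence does. Hence all accumulation points lie in $X\cap U$.

By Proposition 4.2(b), Assumptions 3.2 and 4.2, and Lemma 2.1, the coefficient matrices of (3.3) are bounded and all their limit points are nonsingular. So $\{\lambda^k\}$ is bounded. But then Step 3 changes $c_k$ only finitely often, a contradiction.

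Thus $c_k=c$ eventually, and $\|\lambda^k\|_\infty\le c$. The first equation of (3.3) now bounds $d^k$, and $\|e^k\|\le\|d^k\|$. □

We can now remove the smoothing. Choose $r>0$ so that the closed $2r$-neighborhood $V$ of the compact set of accumulation points lies in $U$. For large $k$, the ball of radius $r$ about $z^k$ lies in $V$. Take $\kappa$ from Proposition 4.2(b) and write

$$\varepsilon_k=\exp(-\kappa/\mu_k),\qquad \theta(z)=\theta(z,c,0),\qquad L_k(z)=L(z,\lambda^k,0),\qquad R_k=\theta(z^k)-L_k(z^k).$$

Then $\sum\varepsilon_k<\infty$ by (3.6), and $R_k\ge0$ because $\|\lambda^k\|_\infty\le c$. Since $\nu_k,\bar\nu_k\le\mu_k$, relations (3.3), (4.1) and (3.5) give, for large $k$,

$$\nabla L_k(z^k)=-B_kd^k+O(\varepsilon_k),\qquad h(z^k)+\nabla h(z^k)^Td^k=O(\varepsilon_k), \tag{4.2}$$

$$D_k=-q_k-R_k+O(\varepsilon_k), \tag{4.3}$$

$$\Gamma_k(t)=\theta(z^k+td^k+t^2e^k)-\theta(z^k)+\alpha t(q_k+R_k)+O(\varepsilon_k). \tag{4.4}$$

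The last relation holds uniformly over those $t\in[0,1]$ for which the trial point lies in $V$. Finally, let

$$G(z,\lambda)=\big(\nabla_zL(z,\lambda,0),\ h(z)\big).$$

The zeros of $G$ with $z\in U$ are the KKT pairs of (3.2) for $\mu=0$.

**Theorem 4.1.** *Under Assumptions 3.1–4.3, $d^k\to0$. Every accumulation point $z^*=(x^*,y^*,w^*)$ is a KKT point of (3.2) for $\mu=0$, with a unique multiplier $\lambda^*$, and $\lambda^k\to\lambda^*$ along every subsequence on which $z^k\to z^*$. Moreover, $(x^*,y^*)$ is an S-stationary point of (1.1).*

*Proof.* By (4.4) with $t=t_k$,

$$\theta(z^{k+1})\le\theta(z^k)-\alpha a\,t_k\|d^k\|^2+O(\varepsilon_k).$$

Since $\theta(z^k)$ is bounded, summation gives $t_k\|d^k\|^2\to0$.

The vectors $d^k$ and $e^k$ are bounded. So for $t$ below a threshold independent of $k$, Taylor's formula and (4.2) give

$$h(z^k+td^k+t^2e^k)=(1-t)h(z^k)+O(t^2+\varepsilon_k).$$

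Hence $\theta(z^k+td^k+t^2e^k)-\theta(z^k)=tD_k+O(t^2+\varepsilon_k)$, and by (4.3) and (4.4),

$$\Gamma_k(t)\le-(1-\alpha)a\,t\|d^k\|^2+O(t^2+\varepsilon_k).$$

Suppose that $\|d^k\|$ is bounded away from zero on a subsequence. Then one fixed small $t=\beta^j$ satisfies (3.5) for all large $k$ in that subsequence, so $t_k\ge\beta^j$ there. This contradicts $t_k\|d^k\|^2\to0$. Thus $d^k\to0$, and (4.2) gives $G(z^k,\lambda^k)\to0$.

Let $z^k\to z^*$ along a subsequence. Every accumulation point $\lambda^*$ of the corresponding bounded multipliers satisfies $G(z^*,\lambda^*)=0$. In particular $z^*\in X\cap U$, so $\lambda^*$ is unique by Assumption 3.2, and these multipliers converge to it.

Write $\lambda^*=(u,v)$. Let $P$ be the diagonal matrix with $P_{ii}=1$ if $y_i^*=0<w_i^*$, and $P_{ii}=0$ if $w_i^*=0<y_i^*$. The equation $\nabla_zL(z^*,\lambda^*,0)=0$ reads

$$\nabla f(x^*,y^*)+\nabla F(x^*,y^*)u+\begin{pmatrix}0\\Pv\end{pmatrix}=0,\qquad u=(I-P)v.$$

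So Definition 2.1 holds with $\eta=-u$ and $\pi=-Pv$. □

## 5. Superlinear convergence

We prove one expansion, and deduce from it first the unit step and then the rate. Two further assumptions are needed. They are Assumptions 5.1 and 5.3 of [8].

**Assumption 5.1.** *For some accumulation point $z^*$, with multiplier $\lambda^*$, the matrix $\nabla^2_{zz}L(z^*,\lambda^*,0)$ is positive definite on $\ker\nabla h(z^*)^T$.*

**Assumption 5.2.** $\big\|\big(\nabla^2_{zz}L(z^k,\lambda^k,\mu_k)-B_k\big)d^k\big\|=o(\|d^k\|)$.

By Proposition 4.2(b), Assumption 5.2 is unchanged if $\mu_k$ is replaced by $\nu_k$, $\bar\nu_k$ or $0$. On the smoothing parameter we require

$$\mu_k\ln\|d^k\|\to0. \tag{5.1}$$

This follows from the hypothesis $\mu_k=o(\|d^k\|)$ of [8], whichever of $\mu_k,\nu_k,\bar\nu_k$ is meant there. Indeed, that hypothesis, (3.6) and $d^k\to0$ give $\mu_k^2\le\mu_{k+1}\le\|d^k\|\le1$ for large $k$. We use (5.1) only through its consequence

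$$\varepsilon_k/\|d^k\|^2=\exp\big(-(\kappa+2\mu_k\ln\|d^k\|)/\mu_k\big)\to0. \tag{5.2}$$

**Lemma 5.1.** *Let Assumptions 3.1–4.3, Assumption 5.2 and (5.1) hold, and put $s^k=d^k+e^k$. Then $e^k=O(\|d^k\|^2)$, $h(z^k+s^k)=o(\|d^k\|^2)$, and*

$$\nabla L_k(z^k+ts^k)=-(1-t)B_kd^k+o(\|d^k\|)\quad\text{uniformly in }t\in[0,1]. \tag{5.3}$$

*Proof.* By (4.2) and (5.2),

$$H(z^k+d^k,\bar\nu_k)=h(z^k+d^k)+O(\varepsilon_k)=O(\|d^k\|^2).$$

All accumulation points lie in $X\cap U$, so $(A_k^TA_k)^{-1}$ is bounded by Assumption 3.2. Hence the vector (3.4) is $O(\|d^k\|^2)$, and for large $k$ it is not reset. Then $H(z^k+d^k,\bar\nu_k)+A_k^Te^k=0$, and therefore

$$h(z^k+s^k)=h(z^k+d^k)+\nabla h(z^k)^Te^k+O(\|d^k\|^3)=O(\varepsilon_k+\|d^k\|^3)=o(\|d^k\|^2).$$

Since $\{\lambda^k\}$ is bounded, the Hessians $\nabla^2L_k$ are uniformly bounded and equicontinuous on $V$. Thus

$$\nabla L_k(z^k+ts^k)=\nabla L_k(z^k)+t\nabla^2L_k(z^k)d^k+o(\|d^k\|).$$

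Now (4.2), (5.2) and Assumption 5.2 give (5.3). □

**Theorem 5.1.** *Under the hypotheses of Lemma 5.1, $t_k=1$ for all large $k$.*

*Proof.* We have $\theta(z^k)=L_k(z^k)+R_k$, and $\theta(z^k+s^k)=L_k(z^k+s^k)+o(\|d^k\|^2)$ by Lemma 5.1. Integrating (5.3) gives

$$\theta(z^k+s^k)-\theta(z^k)=\int_0^1\nabla L_k(z^k+ts^k)^Ts^k\,dt-R_k+o(\|d^k\|^2)=-\tfrac12q_k-R_k+o(\|d^k\|^2).$$

By (4.4) and (5.2),

$$\Gamma_k(1)=-(\tfrac12-\alpha)q_k-(1-\alpha)R_k+o(\|d^k\|^2).$$

This is negative for large $k$, because $\alpha<\frac12$, $q_k\ge a\|d^k\|^2$ and $R_k\ge0$. □

**Theorem 5.2.** *Let Assumptions 3.1–5.2 hold. If $\mu_k=o(\|d^k\|)$, or more generally if (5.1) holds, then the whole sequence $\{z^k\}$ converges to $z^*$, and*

$$\|z^{k+1}-z^*\|=o(\|z^k-z^*\|).$$

*Proof.* By Lemma 2.1 and Assumptions 3.2 and 5.1, the Jacobian of $G$ at its zero $(z^*,\lambda^*)$ is nonsingular. So there are a constant $C$ and a neighborhood $N$ of $(z^*,\lambda^*)$ on which $\|z-z^*\|\le C\|G(z,\lambda)\|$.

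For large $k$ we have $z^{k+1}=z^k+s^k$ by Theorem 5.1. Lemma 5.1 with $t=1$ then gives

$$C\|G(z^{k+1},\lambda^k)\|\le\omega_k\|z^{k+1}-z^k\|,\qquad \omega_k\to0.$$

By Theorem 4.1, $(z^{k+1},\lambda^k)\to(z^*,\lambda^*)$ along every subsequence on which $z^k\to z^*$. Hence there is a ball $S$ centered at $z^*$ such that $(z^{k+1},\lambda^k)\in N$ whenever $k$ is large and $z^k\in S$. For such $k$ we have $\|z^{k+1}-z^*\|\le\omega_k\|z^{k+1}-z^k\|$, and the triangle inequality gives

$$\|z^{k+1}-z^*\|\le\frac{\omega_k}{1-\omega_k}\|z^k-z^*\|\le\frac12\|z^k-z^*\|. \tag{5.4}$$

In particular $z^{k+1}\in S$. Since $z^*$ is an accumulation point, $z^k\in S$ for some sufficiently large $k$. By induction (5.4) holds from then on, which proves both assertions. □

## 6. Examples on the rank assumption

This section shows that Assumption 3.2 cannot be replaced by full rank for $\mu>0$ alone. The matrices $B_k$ are prescribed directly, subject to the assumptions of [8], and are not generated by an update formula.

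Take $n=m=1$, $\beta=\frac12$ and $\mu_k=\nu_k=\bar\nu_k=10^{-k-3}$. The arguments also apply when $\bar\nu_k<\nu_k$ is close enough to $\nu_k$. If $F$ depends only on $x$, the columns $(F',0,-1)^T$ and $(0,\partial_y\phi,\partial_w\phi)^T$ of $\nabla H$ are independent for all $z$ and all $\mu>0$.

At an iterate with $y^k\ge1$ and $w^k=F=F'=0$, put

$$\rho_k=\exp(-y^k/\mu_k),\qquad p_k=\partial_y\phi=\frac{\rho_k}{1+\rho_k},\qquad \sigma_k=-\frac{\phi}{p_k}=\frac{\mu_k\ln(1+\rho_k)}{p_k}.$$

Then $\mu_k\le\sigma_k\le(1+\rho_k)\mu_k$, and the constraints in (3.3) force $d^k_w=0$ and $d_y^k=\sigma_k$.

**Example 6.1.** (A nonstationary limit) Let $F\equiv0$, $f=y$, $B_k=I$ and $z^0=(0,1,0)$. Then $x^k=w^k=0$ and $0\le y^{k+1}-y^k\le2\sigma_k\le4\mu_k$ for all $k$. So $z^k$ converges to a feasible nondegenerate point $(0,y^*,0)$ with $y^*\ge1$. This point is not S-stationary, since $\nabla F=0$, $\pi$ must vanish, and $\nabla f\ne0$.

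**Example 6.2.** (A linear rate) Define

$$x^k=\frac{2^{-k}}{k+1},\qquad y^0=1,\qquad y^{k+1}=y^k+\frac{\sigma_k}2,\qquad y^*=\lim_k y^k.$$

Let $\chi_k=1$ for even $k$ and $\chi_k=0$ for odd $k$, and take

$$F=\max\{-x,0\}^3,\qquad f=\tfrac12x^2+\tfrac12(y-y^*)^2,\qquad B_k=\operatorname{diag}\Big(\frac{k+2}{k+3},\ \frac{y^*-y^k}{\sigma_k}+\chi_k\mu_k,\ 1\Big).$$

Then $B_k\succeq\frac12I$ and $B_k\to\operatorname{diag}(1,\frac59,1)$.

We show by induction that the algorithm generates $z^k=(x^k,y^k,0)$. At this point (3.3) gives

$$d^k=\Big(-\frac{k+3}{k+2}x^k,\ \sigma_k,\ 0\Big),\qquad \lambda^k=-\frac{\chi_k\mu_k\sigma_k}{p_k}\,(1-p_k,\ 1).$$

Since $c_k$ is nondecreasing, the even indices yield $c_k\ge\mu_k^2\exp(1/(10\mu_k))\ge\mu_k^{-4}$. The value of $F$ at $z^k+d^k$ is $F^+=(x^k/(k+2))^3\ge\mu_k^3$.

* *The correction is reset to zero.* The vector (3.4) satisfies $e_w=F^+$ and $p_ke_y+(1-p_k)F^+\le p_k\sigma_k$. Hence $e_y\le\sigma_k-F^+/\rho_k<-2$, whereas $\|d^k\|<2$.
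* *The step $t=1$ is rejected.* It raises the merit function by at least $c_k(\mu_k^3-\mu_k\rho_k)-1>0$.
* *The step $t=\frac12$ is accepted.* It keeps $F=0$ and multiplies $|\phi|$ by at most $(1+\rho_k)\exp(-\frac12)<\frac34$. Since $\nabla f(z^k)^Td^k\le-\frac12\|d^k\|^2$, the change in $f$ is at most $\frac14\nabla f(z^k)^Td^k$. Hence $\Gamma_k(\frac12)\le(\frac14-\frac\alpha2)D_k<0$.

Since $z^k+\frac12d^k=(x^{k+1},y^{k+1},0)$, the induction is complete.

The limit $z^*=(0,y^*,0)$ is feasible and nondegenerate, and $\mu_k=o(\|d^k\|)$. For every $\lambda$ we have $\nabla_{zz}^2L(z^*,\lambda,0)=\operatorname{diag}(1,1,0)$, and $\ker\nabla h(z^*)^T=\{d:d_w=0\}$. So Assumption 5.1 holds for every multiplier, including the limit $\lambda^*=0$ along odd $k$. The Hessian of $\phi$ at $z^k$ has norm at most $2p_k/\mu_k$, so

$$\nabla_{zz}^2L(z^k,\lambda^k,\mu_k)=\operatorname{diag}(1,1,0)+O(\mu_k).$$

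Together with $\sigma_k=o(\|d^k\|)$, this gives Assumption 5.2. Nevertheless, $\|z^{k+1}-z^*\|/\|z^k-z^*\|\to\frac12$.
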